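# Distribution-dependent Minimax Regret for Tuning Ridge Regression and Ordered Smoothers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, the penalty of ridge regression can be tuned at essentially no cost. Bellec and Yang (2020) showed that one estimator matches the risk of the best penalty up to a constant multiple of the noise variance, for every design, and that the same holds for every ordered family of linear smoothers. We determine the cost of tuning, up to absolute constants, for **every** i.i.d. noise distribution with finite variance. For ridge and kernel ridge regression of rank $r$, with noise distributed as $\sigma\xi$, the minimax regret is of order $\sigma^2\,\mathbb E\min\{\xi^4,r\xi^2\}$. Tuning is therefore cost-free exactly when the noise has four moments. For general ordered families the minimax regret is given by a second explicit functional of the noise, and four moments are not always enough. The upper bounds are attained by a single estimator that knows only the variance, while the lower bounds hold even for estimators that know the noise distribution. We also give oracle inequalities for Mallows' $C_p$ and for an estimated variance.

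## 1 Introduction

The accuracy of a regularized regression method depends on a hyperparameter that has to be chosen from the data. Suppose we observe $y=\mu+\sigma\varepsilon\in\mathbb R^n$ and wish to estimate $\mu$. Ridge regression with design $X$ returns $A_\lambda y$, where $A_\lambda=X(X^\top X+\lambda I)^{-1}X^\top$. These matrices commute and decrease with $\lambda$. Kernel ridge regression, smoothing splines, principal component regression and early-stopped gradient descent with a small step size have the same structure. Kneip (1994) called such families *ordered linear smoothers*.

The cost of tuning is the *regret*, the amount by which the risk of a data-driven estimator exceeds that of the best member of the family. For $M$ arbitrary smoothers it is of order $\sigma^2\log M$ (Bellec, 2018). Bellec and Yang (2020) proved that for ordered smoothers it is $O(\sigma^2)$, whatever the dimension, the design or the number of candidates.

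Their theorem assumes Gaussian noise, as does the classical optimality theorem of Li (1986) for ridge regression. Yet the risk of a linear smoother depends on the noise only through its variance. This leaves a basic question: *for which noise distributions is tuning cost-free, and what does it cost for the others?* To our knowledge, no constant regret bound was known under a moment assumption, and no lower bound showed that anything beyond a finite variance is needed. We answer the question for every distribution.

**Summary of contributions.**

- For Tikhonov regularization, we show that the minimax regret is a truncated fourth moment of the noise (Theorems 3.1 and 3.2).
- For general ordered families, we identify the minimax regret as a larger functional (Theorem 4.1). We give a necessary and sufficient condition for it to be bounded (Proposition 4.2).
- We extend Kneip's oracle inequality for $C_p$ to all noise with finite variance (Corollary 3.3 and Theorem 4.1), and we allow the variance to be estimated (Theorem 5.1).

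**Technical novelty.**

1. The Gaussian analysis uses exponential concentration of quadratic forms. With four moments, the diagonal of a quadratic form has only a variance, which is too little for direct chaining. We chain it along a *random* monotone scale. This reduces the regret to a sum that measures the effect of one large noise value (Lemma B.1).
2. We show that this sum depends on the shape of the regularization path. For ridge it is at most a fourth moment (Lemma C.1). For general ordered paths it can be larger by a logarithm.
3. For the lower bounds we draw the signal from the noise distribution itself. The Bayes estimator is then linear, and the oracle's advantage over it is a diagonal quadratic form of the same type as in the upper bound. This is why the bounds match for each distribution separately.

### 1.1 Informal results and key insights

Let $\xi$ denote one standardized noise coordinate. For $r\ge1$ define

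$$
\kappa_r=\mathbb E\min\{\xi^4,r\xi^2\},\qquad
W_r(s)=\sup_{s\le z\le\sqrt{rs}}z^2\Pr(\xi^2>z),\qquad
\Lambda_r=\kappa_r+\int_{\kappa_r}^{r}W_r(s)\,\frac{ds}{s}.
$$

**Theorem 1.1 (Informal Theorems 3.1 and 3.2).** *For every noise distribution, the minimax regret of tuning ridge regression over designs of rank at most $r$ is $\Theta(\sigma^2\kappa_r)$.*

**Theorem 1.2 (Informal Theorem 4.1).** *For every noise distribution, the minimax regret of tuning ordered smoothers of rank at most $r$ is $\Theta(\sigma^2\Lambda_r)$.*

The hidden constants are absolute. Taking the worst distribution with a bounded $p$-th moment gives the following orders, in units of $\sigma^2$.

| | $2\le p<4$ | $p=4$ | $p>4$ |
|---|---|---|---|
| Ridge, kernel ridge, splines | $r^{2-p/2}$ | $1$ | $1$ |
| All ordered families | $r^{2-p/2}$ | $\log r$ | $1$ |

Two points explain these rates.

- A large observation may be a spike in the signal or a spike in the noise. The oracle knows which, and lowers its penalty only in the first case. An estimator cannot tell, so robustifying it does not reduce the worst-case regret.
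- A general ordered family can make spikes of one fixed size matter at many scales of regularization. The ridge path cannot, which accounts for the difference at $p=4$.

### 1.2 Related work

**Tuning ordered smoothers.** Write $R^*$ for the risk of the best smoother. Li (1986) proved that the $C_p$ criterion of Mallows (1973) is asymptotically optimal for ridge regression under Gaussian noise. Kneip (1994) obtained a remainder of order $\sigma\sqrt{R^*}+\sigma^2$ for ordered smoothers under sub-Gaussian noise. For Gaussian noise, Chernousova, Golubev and Krymova (2013) reduced it to order $\sigma^2\log(2+R^*/\sigma^2)$ using exponential weights. The closest work is Bellec and Yang (2020), who reached $O(\sigma^2)$ using $Q$-aggregation (Rigollet, 2012; Dai et al., 2014; Bellec, 2018). We analyze the same estimator. See Peng (2026) for recent work on aggregating general affine estimators.

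**Moment assumptions.** Li (1987) and Andrews (1991) prove asymptotic optimality under moment conditions, for discrete families whose risks satisfy a summability condition. Baraud (2000) gives non-asymptotic bounds for projection estimators under moment conditions, with a leading constant larger than one. These results do not give bounded regret.

**Techniques.** The superadditivity of squared distances along an ordered family is used by Kneip (1994) and by Bellec and Yang (2020). Balcan, Goyal and Sharma (2025) control the ridge path by bounding its increments by those of one scalar function of the penalty. We use a square-root version of such a bound, together with a maximal inequality of Móricz (1976). Our level-dependent truncation is in the style of Fuk and Nagaev (1971). It is classical that the Bayes estimator is linear when signal and noise have matching distributions; see Akyol, Viswanatha and Rose (2012).

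## 2 Problem setting and notation

We observe $y=\mu+\sigma\varepsilon$, where $\mu\in\mathbb R^n$ is arbitrary. The coordinates of $\varepsilon$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. We fix an integer $1\le r\le n$. The letters $C,c$ denote positive absolute constants, and $\|Y\|_4=(\mathbb EY^4)^{1/4}$.

**Definition 1 (Ordered family).** A compact set $\mathcal A$ of symmetric $n\times n$ matrices is *ordered* if its members commute, satisfy $0\preceq A\preceq I$, and are totally ordered by $\preceq$. It has rank at most $r$ if all its members do.

For such a family there are orthonormal vectors $v_1,\dots,v_r$ such that every member has the form $\sum_ja_jv_jv_j^\top$. We write $P=\sum_jv_jv_j^\top$. The oracle risk and the regret of an estimator $\hat\mu$ are

$$
R^*=\min_{A\in\mathcal A}\mathbb E\|Ay-\mu\|^2,\qquad
\mathrm{Reg}(\hat\mu)=\mathbb E\|\hat\mu-\mu\|^2-R^*.
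$$

The *price of tuning* is

$$
\mathsf P^{\rm ord}_r=\sup_{\mathcal A}\ \inf_{\hat\mu}\ \sup_{\mu\in\mathbb R^n}\ \mathrm{Reg}(\hat\mu)/\sigma^2,
$$

where $\mathcal A$ ranges over ordered families of rank at most $r$. The infimum is over all estimators, including those that depend on $\mathcal A$, $\sigma$ and the distribution of $\xi$.

**Definition 2 (Tuning rules).** Let $C_p(A)=\|Ay-y\|^2+2\hat\sigma^2\operatorname{tr}A$, where $\hat\sigma=\sigma$ except in Section 5. The *$C_p$ estimator* is $\hat\mu_{C_p}=\hat Ay$, where $\hat A$ minimizes $C_p$ over $\mathcal A$. For a probability measure $\pi$ on $\mathcal A$, let $A_\pi=\int A\,d\pi$. The *$Q$-aggregate* is $\hat\mu_Q=A_{\hat\pi}y$, where $\hat\pi$ minimizes

$$
H(\pi)=C_p(A_\pi)+\tfrac12\int\|(A-A_\pi)y\|^2\,d\pi(A).
$$

For a finite family, the $Q$-aggregate is the solution of a convex quadratic program.

In all proofs we rescale so that $\sigma=1$, and abbreviate $\kappa=\kappa_r$ and $W=W_r$. We set $W(s)=0$ for $s>r$. We will use

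$$
\tfrac34\le\kappa\le r,\qquad W(s)\le\kappa. \tag{1}
$$

The lower bound follows from $x\min\{x,1\}\ge x-\frac14$. The bound on $W$ is Markov's inequality, since $z\le r$ in the supremum.

## 3 Minimax regret for tuning ridge regularization

**Definition 3 (Tikhonov family).** Given $\gamma_1,\dots,\gamma_r\in[0,\infty]$ and orthonormal $v_1,\dots,v_r$, let

$$
A_\lambda=\sum_{j=1}^r\frac{\gamma_j}{\gamma_j+\lambda}\,v_jv_j^\top,
$$

where the ratio is $1$ if $\gamma_j=\infty$. A *Tikhonov family* is the closure of $\{A_\lambda:\lambda\in\mathcal I\}$ for a nonempty set $\mathcal I\subseteq(0,\infty)$. We write $\mathsf P^{\rm Tik}_r$ for the price of tuning restricted to these families.

This covers ridge regression, kernel ridge regression and smoothing splines, tuned over any grid or over the whole path.

**Theorem 3.1.** *For every noise distribution, every Tikhonov family of rank at most $r$ and every $\mu$,*

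$$
\mathbb E\|\hat\mu_Q-\mu\|^2\le R^*+C\sigma^2\kappa_r.
$$

*Proof.* Fix $A_*\in\mathcal A$. For a matrix $A$, write $D=A-A_*$ and $\ell(A)=\|Ay-\mu\|^2$. Expanding the square gives

$$
\ell(A)-\ell(A_*)=C_p(A)-C_p(A_*)+2\varepsilon^\top Dy-2\hat\sigma^2\operatorname{tr}D. \tag{2}
$$

For $h\in(0,1]$ define

$$
Z_h=\sup_{A\in\mathcal A}\left\{2\varepsilon^\top Dy-2\hat\sigma^2\operatorname{tr}D-h\|Dy\|^2\right\}.
$$

We first recall a deterministic argument of Bellec (2018). With $D_\pi=A_\pi-A_*$, the integral in $H(\pi)$ equals $\int\|Dy\|^2d\pi-\|D_\pi y\|^2$. Hence $H(\pi)$ is $\frac12\|D_\pi y\|^2$ plus an affine function of $\pi$. Optimality of $\hat\pi$ along the segment to the point mass at $A_*$ gives $C_p(A_*)-H(\hat\pi)\ge\frac12\|D_{\hat\pi}y\|^2$. Equivalently,

$$
C_p(A_{\hat\pi})-C_p(A_*)\le-\tfrac12\int\|Dy\|^2d\hat\pi.
$$

The last two terms of (2) are linear in $D$, so

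$$
\ell(A_{\hat\pi})\le\ell(A_*)+Z_{1/2}. \tag{3}
$$

Lemma B.2 bounds $\mathbb EZ_h$ by $C\kappa/h$ plus a term that accounts for large noise values. For a Tikhonov family with $A_*=A_{\lambda_*}$, Lemma C.1 bounds that term by $C\kappa/h$ as well. Thus

$$
\mathbb EZ_h\le C\kappa/h. \tag{4}
$$

Take expectations in (3), and then the infimum over $\lambda_*\in\mathcal I$. ∎

### 3.1 A matching lower bound

**Theorem 3.2.** *For every noise distribution, $\mathsf P^{\rm Tik}_r\ge c\kappa_r$. Consequently, the price of tuning Tikhonov families is bounded over all dimensions if and only if $\mathbb E\xi^4<\infty$.*

*Proof.* Let $P$ be the projection onto the first $r$ coordinates. Draw $\mu_1,\dots,\mu_r$ as independent copies of $\xi$, and set the other coordinates to zero. Each pair $(\mu_i,\varepsilon_i)$ with $i\le r$ is exchangeable, so $\mathbb E[\mu\mid y]=Py/2$. No estimator has smaller average risk than $Py/2$.

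For $d\in[-\frac12,\frac12]^r$, consider the smoother $P/2+\operatorname{diag}(d)$, padded with zeros. Its risk at $\mu$ is $\sum_i[(\frac12-d_i)^2\mu_i^2+(\frac12+d_i)^2]$. This is smaller than the risk of $P/2$ by

$$
\Gamma(d)=\sum_{i=1}^r d_i(1-d_i)(\mu_i^2-1)-2\|d\|^2.
$$

For the family indexed by $d\in\mathcal D$, every estimator therefore satisfies

$$
\sup_\mu\mathrm{Reg}(\hat\mu)\ge\mathbb E\max_{d\in\mathcal D}\Gamma(d). \tag{5}
$$

Apply this to the Tikhonov family $\{aP:0\le a\le1\}$, for which all $d_i$ equal one number $\delta$. Let $S=\sum_{i\le r}(\mu_i^2-1)\ge-r$. Then $\Gamma=\delta S-\delta^2(S+2r)$, and the maximizer $\delta=S/(2S+4r)$ lies in $[-\frac12,\frac12]$. By Lemma C.2,

$$
\mathsf P^{\rm Tik}_r\ge\mathbb E\frac{S^2}{4(S+2r)}\ge\frac{\kappa-4}{960}.
$$

Lemma C.3 gives $\mathsf P^{\rm Tik}_r\ge1/128$, and the two bounds together give $c\kappa$. The last claim follows from Theorem 3.1, because $\kappa_r$ increases to $\mathbb E\xi^4$. ∎

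### 3.2 Guarantees for Mallows' $C_p$

The same estimate applies when a single penalty is selected.

**Corollary 3.3.** *Under the conditions of Theorem 3.1,*

$$
\mathbb E\|\hat\mu_{C_p}-\mu\|^2\le R^*+C\sigma\sqrt{\kappa_rR^*}+C\sigma^2\kappa_r.
$$

*Proof.* By (2), $\ell(\hat A)-\ell(A_*)\le Z_h+h\|(\hat A-A_*)y\|^2$, and the squared norm is at most $2\ell(\hat A)+2\ell(A_*)$. For $h\le\frac14$ this gives $\ell(\hat A)\le(1+8h)\ell(A_*)+2Z_h$. Use (4) with $h=\min\{\frac14,\sqrt{\kappa/R^*}\}$. ∎

**Discussion and comparison with previous work.**

1. For Gaussian noise $\kappa_r\le3$, which recovers the bound in expectation of Bellec and Yang (2020). Theorem 3.1 replaces normality by a fourth moment, and Theorem 3.2 shows that no weaker assumption suffices.
2. By Corollary 3.3, the risk of $C_p$-tuned ridge regression is $(1+o(1))R^*$ whenever the fourth moment is bounded and $R^*/\sigma^2\to\infty$. This holds over the whole path, with no condition on the design or its leverage scores.

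## 4 Minimax regret for tuning general ordered smoothers

**Theorem 4.1.** *For every noise distribution, $c\Lambda_r\le\mathsf P^{\rm ord}_r\le C\Lambda_r$. Moreover, Theorem 3.1 and Corollary 3.3 hold for every ordered family of rank at most $r$, with $\Lambda_r$ in place of $\kappa_r$.*

*Proof.* Relations (2) and (3) hold for any ordered family. Lemmas B.2 and D.1 give $\mathbb EZ_h\le C\Lambda_r/h$, so the upper bounds follow as before.

For the lower bound, (1) gives

$$
\Lambda_r\le(1+\ln40)\kappa+\int_{40\kappa}^\infty W(s)\,\frac{ds}s.
$$

Both terms are at most $C\,\mathsf P^{\rm ord}_r$, the first by Theorem 3.2 and the second by Lemma D.2. ∎

We next evaluate this functional. The proof is in Appendix E.

**Proposition 4.2.**

1. *For every distribution, $\Lambda_r\le\kappa_r(1+\ln(r/\kappa_r))=o(r)$.*
2. *We have $\sup_r\Lambda_r<\infty$ if and only if*
$$
\int_1^\infty\sup_{z\ge s}z^2\Pr(\xi^2>z)\,\frac{ds}s<\infty. \tag{6}
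$$
*This holds if $\mathbb E[\xi^4\ln(e+|\xi|)]<\infty$. It fails for some distributions with $\mathbb E\xi^4<\infty$.*
3. *Fix $p\ge2$ and let $r\ge2$. The largest values of $\kappa_r$ and $\Lambda_r$ subject to $\mathbb E|\xi|^p\le2$ have the orders shown in Section 1.1, with constants depending on $p$.*

**Remark 4.3.** Without the supremum, (6) says exactly that $\mathbb E\xi^4<\infty$. The two criteria therefore agree whenever $z^2\Pr(\xi^2>z)$ is eventually monotone. For standardized Student noise with $\nu$ degrees of freedom, $\Pr(\xi^2>z)$ is of order $z^{-\nu/2}$. Both prices are then of order $r^{2-\nu/2}$ for $2<\nu<4$, of order $\log r$ for $\nu=4$, and bounded for $\nu>4$.

## 5 Tuning with an estimated variance

**Theorem 5.1.** *Let $\hat\sigma^2$ in Definition 2 be any estimate, possibly computed from $y$. The upper bounds of Sections 3 and 4 for $\hat\mu_Q$ and $\hat\mu_{C_p}$ remain valid after adding $r\,\mathbb E(\hat\sigma^2/\sigma^2-1)^2$ to $\kappa_r$ or $\Lambda_r$.*

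*In particular, suppose that $r\le n/2$ and $P\mu=\mu$, and take $\hat\sigma^2=\|(I-P)y\|^2/(n-r)$. Then $\mathrm{Reg}(\hat\mu_Q)\le C\sigma^2\,\mathbb E\xi^4$ for every Tikhonov family.*

*Proof.* Relations (2) and (3) and Lemma B.2 are proved for arbitrary $\hat\sigma^2$, which gives the first claim. For a symmetric matrix $B$,

$$
\operatorname{Var}(\varepsilon^\top B\varepsilon)=(\mathbb E\xi^4-1)\sum_iB_{ii}^2+2\sum_{i\ne l}B_{il}^2\le2\,\mathbb E\xi^4\,\|B\|_F^2.
$$

Taking $B=(I-P)/(n-r)$ gives $r\,\mathbb E(\hat\sigma^2-1)^2\le2\,\mathbb E\xi^4$. ∎

## 6 Discussion and future work

We have determined the price of tuning Tikhonov regularizers and ordered smoothers, up to absolute constants, in every dimension and for every noise distribution with finite variance. The $Q$-aggregate is minimax optimal for all these distributions at once, without any truncation of the data.

Our results concern expected risk under a fixed design and i.i.d. noise. Sharp deviation bounds and noise that is not identically distributed remain to be studied. It would also be useful to know which other paths, such as that of gradient descent, always have the smaller price $\kappa_r$.

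## Appendix A: Background

The first inequality below is a case of a theorem of Móricz (1976). We include a proof.

**Lemma A.1.** *Let $0=c_0\le\dots\le c_m$. Let $X_0=0,X_1,\dots,X_m$ be random variables with $\|X_b-X_a\|_4^2\le B(c_b-c_a)$ for $a<b$, where $B>0$. Then, for all $h>0$,*

$$
\Big\|\max_a|X_a|\Big\|_4\le8\sqrt{Bc_m},\qquad
\mathbb E\max_a\{|X_a|-hc_a\}\le CB/h.
$$

*Proof.* Partition $[0,c_m]$ into $2^l$ dyadic intervals. Let $\pi_l(a)$ be the smallest index whose value of $c$ lies in the same interval as $c_a$. Then $\pi_0(a)=0$, and $X_{\pi_l(a)}=X_a$ almost surely for large $l$.

At level $l\ge1$ there are at most $2^l$ distinct increments $X_{\pi_l(a)}-X_{\pi_{l-1}(a)}$. Each has $L^4$ norm at most $(Bc_m2^{1-l})^{1/2}$. Their maximum has norm at most $2^{l/4}$ times this, and summing over $l$ proves the first bound.

For the second, let $t_k=2^kB/h^2$ and $M_k=\max_{c_a\le t_k}|X_a|$. Since $(x-u)_+\le x^4/u^3$ for $x\ge0$ and $u>0$, the expectation is at most

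$$
\mathbb EM_0+\sum_{k\ge1}\mathbb E(M_k-ht_k/2)_+\le\frac{8B}h+C\sum_{k\ge1}\frac{B^2}{h^3t_k}\le\frac{CB}h.\qquad∎
$$

**Lemma A.2.** *Let $\eta_i$ be independent and centered, with $\|\eta_i\|_4\le\nu$. For a vector $w$ and a symmetric matrix $F$,*

$$
\Big\|\sum_iw_i\eta_i\Big\|_4^2\le3\nu^2\|w\|^2,\qquad
\Big\|\sum_{i\ne l}F_{il}\eta_i\eta_l\Big\|_4^2\le18\nu^4\|F\|_F^2.
$$

*Proof.* Martingale differences $Y_i$ satisfy $\|\sum_iY_i\|_4^2\le3\sum_i\|Y_i\|_4^2$ (Rio, 2009). This gives the first bound. For the second, take $Y_i=2\eta_i\sum_{l<i}F_{il}\eta_l$ and apply the first bound to the inner sum. ∎

## Appendix B: An offset bound for ordered families

Fix an ordered family $\mathcal A$ of rank at most $r$, a member $A_*$, and $h\in(0,1]$. A *chain* is a finite sequence $0=D_0\preceq D_1\preceq\dots\preceq D_m\preceq P$ such that either $A_*+D_a\in\mathcal A$ for all $a$, or $A_*-D_a\in\mathcal A$ for all $a$. Put

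$$
c_a=\|D_a\mu\|^2+\|D_a\|_F^2.
$$

Let $\mathcal T=\{2^k\kappa/h:k\ge0\}$. For $\tau\in\mathcal T$, let $a(\tau)$ be the last index with $c_a\le\tau/h$. Let $d(\tau)\in[0,1]^r$ be the eigenvalues of $D_{a(\tau)}$ along $v_1,\dots,v_r$. Then

$$
\|d(\tau)\|^2\le\tau/h. \tag{7}
$$

The function $\psi_\tau(x)=\int_0^x\min\{1,(s/\tau)^3\}\,ds$ is convex and increasing, and

$$
\tfrac14\min\{x,x^4/\tau^3\}\le\psi_\tau(x)\le\min\{x,x^4/\tau^3\}. \tag{8}
$$

With $\zeta=\xi^2\mathbf 1\{\xi^2\le r\}$, define the *jump term* of the chain as

$$
J_h=\sum_{\tau\in\mathcal T}\sum_{j=1}^r\mathbb E\,\psi_\tau\big(\zeta\,d_j(\tau)\big).
$$

**Lemma B.1.** *Given a chain, let $F_a=D_a$ for all $a$, or $F_a=D_a^2$ for all $a$. Then*

$$
\mathbb E\max_a\left\{|\varepsilon^\top F_a\mu|+|\varepsilon^\top F_a\varepsilon-\operatorname{tr}F_a|-5hc_a\right\}\le C(\kappa/h+J_h).
$$

*Proof.* For $0\le x\le x'\le1$ we have $(x'-x)^2\le x'^2-x^2\le2(x'-x)$. Applying this to the eigenvalues gives, for $a<b$,

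$$
\|(F_b-F_a)\mu\|^2+\|F_b-F_a\|_F^2\le4(c_b-c_a). \tag{9}
$$

Also $\|F_a\mu\|^2+\|F_a\|_F^2\le c_a$, and each diagonal entry $F_{a,ii}$ is nonnegative and nondecreasing in $a$.

Let $\omega=\mathbb E[\xi^2\mathbf 1\{\xi^2>r\}]$, so that $\kappa=\mathbb E\zeta^2+r\omega$. Let $\varepsilon_i'$ be $\varepsilon_i\mathbf 1\{\varepsilon_i^2\le r\}$ minus its mean, and let $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. Both are centered, and

$$
\mathbb E\varepsilon_i'^2\le1,\qquad\mathbb E\varepsilon_i'^4\le16\kappa,\qquad\mathbb E\varepsilon_i''^2\le\omega.
$$

We split the expression into five processes and give each an offset $hc_a$.

*The two truncated processes.* By (9), (1) and Lemma A.2, both $\varepsilon'^\top F_a\mu$ and $\sum_{i\ne l}F_{a,il}\varepsilon_i'\varepsilon_l'$ satisfy the hypothesis of Lemma A.1 with $B=C\kappa$. Each contributes at most $C\kappa/h$.

*The linear remainder.* We have $|\varepsilon''^\top F_a\mu|-hc_a\le\|P\varepsilon''\|^2/(4h)$, and $\mathbb E\|P\varepsilon''\|^2\le r\omega\le\kappa$.

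*The off-diagonal remainder.* This is the inner product of the eigenvalue vector of $F_a$ with the vector $Y\in\mathbb R^r$ given by

$$
Y_j=\sum_{i\ne l}v_{j,i}v_{j,l}(\varepsilon_i\varepsilon_l-\varepsilon_i'\varepsilon_l').
$$

Terms from distinct unordered pairs are uncorrelated. The bracket equals $\varepsilon_i''\varepsilon_l+\varepsilon_i'\varepsilon_l''$, so its second moment is at most $4\omega$. Hence $\mathbb E\|Y\|^2\le8r\omega$, and the contribution is at most $\mathbb E\|Y\|^2/(4h)\le2\kappa/h$.

*The diagonal.* It remains to treat $\sum_iF_{a,ii}(\varepsilon_i^2-1)$. Since $0\le F_{a,ii}\le P_{ii}$, the centered part coming from $\varepsilon_i^2\mathbf 1\{\varepsilon_i^2>r\}$ has expected maximum at most $2r\omega$. The rest is

$$
X_a=\sum_iF_{a,ii}(\zeta_i-\mathbb E\zeta),\qquad\zeta_i=\varepsilon_i^2\mathbf 1\{\varepsilon_i^2\le r\}.
$$

Let $M_\tau=\max_{a\le a(\tau)}|X_a|$. Every index satisfies either $hc_a\le\kappa/h$, or $\tau/2<hc_a\le\tau$ for some $\tau\in\mathcal T$. Therefore

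$$
\max_a\{|X_a|-hc_a\}\le\frac\kappa{2h}+\sum_{\tau\in\mathcal T}(M_\tau-\tau/2)_+. \tag{10}
$$

Fix $\tau$ and put $b_i=F_{a(\tau),ii}$, so that $\sum_ib_i^2\le\tau/h$. Let $\eta_i=\zeta_i\mathbf 1\{b_i\zeta_i\le\tau\}$. Then $M_\tau\le M'+M''$, where $M'$ and $M''$ are the maxima formed with $\eta_i$ and with $\zeta_i-\eta_i$ in place of $\zeta_i$, each centered. By monotonicity of the diagonal entries,

$$
\mathbb EM''\le2\sum_i\mathbb E\big[b_i\zeta\,\mathbf 1\{b_i\zeta>\tau\}\big].
$$

For $M'$, symmetrization with independent random signs $\rho_i$ gives

$$
\mathbb EM'^4\le16\,\mathbb E\max_{a\le a(\tau)}\Big|\sum_i\rho_iF_{a,ii}\eta_i\Big|^4.
$$

Condition on $\eta$ and set $\tilde c_a=\sum_iF_{a,ii}^2\eta_i^2$. Monotonicity gives $\sum_i(F_{b,ii}-F_{a,ii})^2\eta_i^2\le\tilde c_b-\tilde c_a$ for $a<b$. Thus Lemma A.1 applies with the scale $\tilde c$ and $B=3$, and

$$
\mathbb EM'^4\le C\,\mathbb E\Big(\sum_ib_i^2\eta_i^2\Big)^2\le C\Big(\frac{\kappa\tau}h\Big)^2+C\sum_i\mathbb E\big[(b_i\zeta)^4\mathbf 1\{b_i\zeta\le\tau\}\big].
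$$

Since $(M_\tau-\tau/2)_+\le M''+8M'^4/\tau^3$, inequality (8) yields

$$
\mathbb E(M_\tau-\tau/2)_+\le\frac{C\kappa^2}{h^2\tau}+C\sum_i\mathbb E\,\psi_\tau(b_i\zeta).
$$

Finally, $b_i\le\sum_jv_{j,i}^2d_j(\tau)$, where $\sum_jv_{j,i}^2\le1$ and $\sum_iv_{j,i}^2=1$. Convexity and $\psi_\tau(0)=0$ give $\sum_i\psi_\tau(b_i\zeta)\le\sum_j\psi_\tau(\zeta d_j(\tau))$. Summing over $\tau$ in (10) completes the proof. ∎

**Lemma B.2.** *For any random variable $\hat\sigma^2$,*

$$
\mathbb EZ_h\le\frac Ch\Big(\kappa+r\,\mathbb E(\hat\sigma^2-1)^2\Big)+C\sup J_{h/40}.
$$

*The supremum is over chains drawn from any fixed dense subset of $\mathcal A$ containing $A_*$.*

*Proof.* By continuity and monotone convergence, it suffices to treat finite subfamilies of the dense subset that contain $A_*$. Write $L(F)=\varepsilon^\top F\mu$, $Q(F)=\varepsilon^\top F\varepsilon-\operatorname{tr}F$ and $c(D)=\|D\mu\|^2+\|D\|_F^2$. The expression inside $Z_h$ equals

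$$
2L(D)+2Q(D)-2hL(D^2)-hQ(D^2)+2(1-\hat\sigma^2)\operatorname{tr}D-h\,c(D).
$$

Since $|\operatorname{tr}D|\le\sqrt r\|D\|_F$, the trace term is at most $2r(\hat\sigma^2-1)^2/h+h\,c(D)/2$. The whole expression is therefore at most

$$
\frac{2r(\hat\sigma^2-1)^2}h+2\sum_{F\in\{D,D^2\}}\Big(|L(F)|+|Q(F)|-\frac h8\,c(D)\Big).
$$

The members above $A_*$ form one chain and those below form another. Apply Lemma B.1, with $h/40$ in place of $h$, to both chains and both choices of $F$. All four maxima are nonnegative, so their bounds may be added. ∎

## Appendix C: Proofs for tuning ridge regression

**Lemma C.1.** *If $A_*=A_{\lambda_*}$, every chain drawn from $\{A_\lambda:\lambda>0\}$ has $J_h\le C\kappa/h$.*

*Proof.* Since $\mathbb E\zeta^2\le\kappa$, it suffices to show for each $z>0$ that

$$
\sum_{\tau\in\mathcal T}\sum_j\psi_\tau(zd_j(\tau))\le Cz^2/h.
$$

By (7), (8) and $d_j\le1$, the levels $\tau>z$ contribute at most $\sum_{\tau>z}z^4/(h\tau^2)\le2z^2/h$. If other levels exist, let $\tau_1\le z$ be the largest of them.

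The eigenvalues of $\pm(A_\lambda-A_{\lambda_*})$ have the form

$$
d_j=\frac{e_j\theta}{1+u_j\theta},\qquad e_j=u_j(1-u_j).
$$

For $\lambda\le\lambda_*$ this holds with $u_j=\gamma_j/(\gamma_j+\lambda_*)$ and $\theta=\lambda_*/\lambda-1$. For $\lambda\ge\lambda_*$ it holds with $u_j=\lambda_*/(\gamma_j+\lambda_*)$ and $\theta=\lambda/\lambda_*-1$. In both cases $\theta$ is nondecreasing along the chain. Let $\theta_1$ be its value at index $a(\tau_1)$, and partition the indices into

$$
G_0=\{u_j\le\tfrac12,\ u_j\theta_1>1\},\quad G_1=\{u_j\le\tfrac12,\ u_j\theta_1\le1\},\quad G_2=\{u_j>\tfrac12\}.
$$

On $G_0$ we have $d_j(\tau_1)\ge\frac14$, so (7) gives $|G_0|\le16z/h$. By (8) and the Cauchy–Schwarz inequality, this set contributes at most

$$
\sum_{\tau\le z}z\sqrt{|G_0|\,\tau/h}\le Cz^2/h.
$$

On $G\in\{G_1,G_2\}$ the path is nearly a ray. For $\theta\le\theta_1$ we have $g(\theta)e_j\le d_j\le2g(\theta)e_j$, where $g(\theta)=\theta/2$ on $G_1$ and $g(\theta)=\theta/(1+\theta)$ on $G_2$. Let $e_G$ be the restriction of $e$ to $G$, which we may assume is nonzero. By (7), for $j\in G$ and $\tau\le\tau_1$,

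$$
zd_j(\tau)\le x_j\sqrt\tau,\qquad x_j=\frac{2ze_j}{\sqrt h\,\|e_G\|}.
$$

Splitting a geometric sum at $\tau=x^2$ shows that

$$
\sum_{\tau\in\mathcal T}\psi_\tau(x\sqrt\tau)\le\sum_{\tau\in\mathcal T}\min\{x\sqrt\tau,\ x^4/\tau\}\le6x^2.
$$

Hence $G$ contributes at most $6\sum_{j\in G}x_j^2=24z^2/h$. ∎

**Lemma C.2.** *Let $Y_1,\dots,Y_r$ be independent copies of $\xi^2-1$, with sum $S$. Then $\mathbb E[S^2/(S+2r)]\ge(\kappa-4)/240$.*

*Proof.* Let $f(x)=x^2/(2r+|x|)$, so that $S^2/(S+2r)\ge f(S)$. This function is even and convex, and $f(tx)\le t^2f(x)$ for $t\ge1$. With independent random signs $\rho_i$,

$$
4\,\mathbb Ef(S)\ge\mathbb Ef(2S)\ge\mathbb Ef\Big(\sum_i\rho_iY_i\Big)\ge\mathbb Ef(\|Y\|/\sqrt3)\ge\tfrac13\mathbb Ef(\|Y\|).
$$

The second step is symmetrization. The third uses Jensen's inequality and Khintchine's bound $\mathbb E_\rho|\sum_i\rho_iY_i|\ge\|Y\|/\sqrt3$.

Now $\|Y\|\le\sum_l|Y_l|$ and $\mathbb E|Y_l|\le2$. Jensen's inequality, conditionally on $Y_i$, gives

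$$
\mathbb Ef(\|Y\|)\ge\sum_i\mathbb E\frac{Y_i^2}{4r+|Y_i|}\ge\tfrac15\,\mathbb E\min\{Y_1^2,r|Y_1|\}.
$$

Considering $\xi^2<2$ and $\xi^2\ge2$ separately shows that $\kappa\le4+4\,\mathbb E\min\{Y_1^2,r|Y_1|\}$. ∎

**Lemma C.3.** *For every noise distribution, $\mathsf P^{\rm Tik}_r\ge1/128$.*

*Proof.* Use the family of multiples $aP_1$, $0\le a\le1$, of the projection onto the first coordinate. Let $\mu_1$ be a sum of $k$ independent copies of $\xi$, and set the other coordinates to zero. By exchangeability the Bayes estimate of $\mu_1$ is $ky_1/(k+1)$, with average risk $k/(k+1)$. The oracle risk is $\mu_1^2/(1+\mu_1^2)$. Since $\mathbb E\mu_1^2=k$, the Cauchy–Schwarz inequality gives

$$
\mathsf P^{\rm Tik}_r\ge\frac k{k+1}-\mathbb E\frac{\mu_1^2}{1+\mu_1^2}=\mathbb E\frac{(\mu_1^2-k)^2}{(k+1)^2(1+\mu_1^2)}\ge\frac{(\mathbb E|\mu_1^2-k|)^2}{(k+1)^3}.
$$

Let $\alpha=\mathbb E|\xi^2-1|$. If $\alpha\ge\frac14$, take $k=1$. Otherwise $\mathbb E|\xi|\ge1-\alpha\ge\frac34$, and we take $k=2$. Then $\mathbb E|\mu_1^2-2|\ge2(\mathbb E|\xi|)^2-2\alpha\ge\frac58$, and $(5/8)^2/27>1/128$. ∎

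## Appendix D: Proofs for tuning general ordered smoothers

**Lemma D.1.** *Every chain has $J_h\le C\Lambda_r/h$.*

*Proof.* For $d=d_j(\tau)>0$, write

$$
\psi_\tau(\zeta d)=\int_0^\infty\min\{1,(s/\tau)^3\}\,\mathbf 1\{s<\zeta d\}\,ds,
$$

and split the integral at $s=rd^2$.

If $s\le rd^2$, then $s\le s/d\le\sqrt{rs}$, so $\Pr(\zeta d>s)\le W(s)d^2/s^2$. By (7), this range contributes at most

$$
\frac1h\int_0^r\frac{W(s)}{s^2}\sum_{\tau\in\mathcal T}\tau\min\{1,(s/\tau)^3\}\,ds.
$$

All levels are at least $\kappa$, so the inner sum is at most $4s\min\{1,(s/\kappa)^2\}$. Using $W\le\kappa$ on $(0,\kappa)$, the contribution is at most $4\Lambda_r/h$.

For the other range, condition on $\zeta=z$. The interval $rd^2<s<zd$ is empty unless $d<z/r$. By (7) and (8),

$$
\sum_{j:\,d_j(\tau)<z/r}\psi_\tau(zd_j(\tau))\le\min\Big\{z\sqrt{r\tau/h},\ \frac{z^6}{hr^2\tau^2}\Big\}.
$$

Use the first bound for $\tau\le z^2/r$ and the second for larger $\tau$. The sum over $\mathcal T$ is at most $Cz^2/h$, and its expectation is at most $C\kappa/h$. ∎

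**Lemma D.2.** *For every noise distribution, $\int_{40\kappa}^\infty W(s)\,ds/s\le C\,\mathsf P^{\rm ord}_r$.*

*Proof.* Take $s_1,\dots,s_m\in[40\kappa,r]$ with $s_{k+1}=2s_k$, and any $z_k\in[s_k,\sqrt{rs_k}]$. Set

$$
t_k=\frac{s_k}{40},\qquad\alpha_k=\frac{s_k}{2z_k}\le\frac12,\qquad N_k=\Big\lfloor\frac{t_k}{\alpha_k^2}\Big\rfloor,\qquad q_k=\Pr(\xi^2>z_k).
$$

We have $t_k/\alpha_k^2=z_k^2/(10s_k)\in[3,r/10]$. Hence $z_k^2/(20s_k)\le N_k\le r$, and (1) gives $N_kq_k\le1/400$.

Define $d^{(0)}=0$ and $d^{(k)}_i=\max\{\alpha_l:l\le k,\ i\le N_l\}$, where an empty maximum is zero. The matrices $P/2+\operatorname{diag}(d^{(k)})$ form an ordered family, and $\|d^{(k)}\|^2\le\sum_{l\le k}t_l\le2t_k$. We apply (5) to this family.

Fix $k$ and drop it from the notation. Put $b_i=d_i(1-d_i)\in[0,\frac14]$, and note that $b_i\ge\alpha/2$ for $i\le N$. For each $i\le N$,

$$
\sum_{l\ne i}b_l(\mu_l^2-1)\ge\sum_{l\ne i}b_l\big(\min\{\mu_l^2,r\}-\mathbb E\min\{\xi^2,r\}\big)-\sum_lb_l\,\mathbb E(\xi^2-r)_+.
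$$

The last sum is at most $\sqrt{2tr}\,\kappa/r\le t$. The centered sum has variance at most $2t\kappa\le2t^2$. By Chebyshev's inequality, the left side is at least $-4t$ with probability at least $7/9$.

Let $E_i$ be the event that this holds and that $i$ is the only index in $\{1,\dots,N\}$ with $\mu_i^2>z$. These events are disjoint. By independence, $\Pr(E_i)\ge q(7/9-Nq)\ge q/2$. On $E_i$,

$$
\Gamma(d)\ge\frac{\alpha z}2-\frac14-4t-4t=2t-\frac14\ge t.
$$

It follows that

$$
t_k\Pr\big(\Gamma(d^{(k)})\ge t_k\big)\ge t_kN_kq_k/2\ge z_k^2q_k/1600.
$$

Because $\Gamma(d^{(0)})=0$ and the $t_k$ double,

$$
\max_{0\le k\le m}\Gamma(d^{(k)})\ge\frac12\sum_{k=1}^mt_k\mathbf 1\{\Gamma(d^{(k)})\ge t_k\}.
$$

Take expectations, and then the supremum over the $z_k$. By (5), $\mathsf P^{\rm ord}_r\ge\sum_kW(s_k)/3200$. Choose $m$ as large as possible and integrate over $s_1\in[40\kappa,80\kappa)$ with respect to $ds_1/s_1$. The sum is empty when $s_1>r$. This proves the lemma. ∎

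## Appendix E: Proof of Proposition 4.2

*Part 1.* The inequality follows from (1). By dominated convergence $\kappa_r/r\to0$, so the bound is $o(r)$.

*Part 2.* As $r\to\infty$, $W_r(s)$ increases to $W_\infty(s)=\sup_{z\ge s}z^2\Pr(\xi^2>z)$, and $\kappa_r$ increases to $\mathbb E\xi^4$. Since $\mathbb E\xi^4=2\int_0^\infty z\Pr(\xi^2>z)\,dz$, each of the two conditions implies $\mathbb E\xi^4<\infty$. In that case $W_\infty\le\mathbb E\xi^4$, and the equivalence follows by monotone convergence.

The sufficient condition follows by integrating $W_\infty(s)\le\mathbb E[\xi^4\mathbf 1\{\xi^2>s\}]$.

For the counterexample, let $\xi$ be symmetric with $\Pr(\xi^2=e^{k^3})=k^{-2}e^{-2k^3}$ for $k\ge1$. Place the remaining mass of $\xi^2$ at the one value that makes $\mathbb E\xi^2=1$. The fourth moment is finite. However, $W_\infty(s)\ge k^{-2}$ for $s<e^{k^3}$, so the integral in (6) is at least $k$ for every $k$.

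*Part 3.* For $2\le p\le4$ we have $\min\{\xi^4,r\xi^2\}\le r^{2-p/2}|\xi|^p$, and for $p\ge4$ we have $\kappa_r\le2$. Markov's inequality gives

$$
W_r(s)\le\begin{cases}2(rs)^{1-p/4},&p\le4,\\ 2s^{2-p/2},&p\ge4.\end{cases}
$$

Integrating over $[\frac34,r]$ proves the upper bounds.

For the lower bounds, take $z\ge1$ and a symmetric $\xi$ with $\Pr(\xi^2=z)=z^{-p/2}/2$. Place the remaining mass of $\xi^2$ at the value in $[0,1]$ that makes the variance one. Then $\mathbb E|\xi|^p\le\frac32$.

If $p<4$, the choice $z=r$ gives $\Lambda_r\ge\kappa_r\ge r^{2-p/2}/2$. If $p=4$, the choice $z=\sqrt r$ gives $\kappa_r\le\frac32$ and $W_r(s)\ge\frac12$ for $1\le s<\sqrt r$, so $\Lambda_r\ge c\log r$. The remaining cases follow from $\kappa_r\ge\frac34$. ∎
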